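# Integration formulas for concave perturbations of convex functions and the Radon-Nikodym property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar's formula integrates the subdifferential of a lower semicontinuous (lsc) convex function in any Banach space. It also recovers the lsc convex envelope of an lsc epi-pointed function when the space has the Radon-Nikodym property (RNP). We ask how far one can move away from convexity without this property. Let $T$ be a bounded linear operator from a real Banach space $X$ onto $\mathbb R^d$, or more generally onto a separable space with the RNP, and let $\varphi$ be a continuous convex function on the range. We prove that the formula holds for all epi-pointed functions $h-\varphi\circ T$, with $h$ proper, lsc and convex, if and only if $X$ has the RNP or $\varphi$ is the pointwise attained maximum of countably many continuous affine functions. Moreover, if $X$ fails the RNP and $a\in X^*\setminus\{0\}$, there is an equivalent norm $N$ such that, for every $\tau>0$, the function $N^2-\tau a^2$ has no subgradient outside the origin. The norm-attaining functionals of $N$ meet each line parallel to $a$ in a countable set.

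**Key words.** integration, Legendre-Fenchel subdifferential, epi-pointed functions, d.c. functions, Radon-Nikodym property, norm-attaining functionals.

**Mathematics Subject Classification (2020):** 49J52, 46B22, 46B03, 26B25.

## 1 Introduction

A proper lsc convex function $f$ on a Banach space $X$ can be rebuilt from its Legendre-Fenchel subdifferential. Given $x_0\in\operatorname{dom}\partial f$, Rockafellar [20] showed that

$$\overline{\rm co}f(x)=f(x_0)+\sup\Big\{\sum_{i=0}^{n-1}\langle x_i^*,x_{i+1}-x_i\rangle+\langle x_n^*,x-x_n\rangle\Big\},\tag{1}$$

where the supremum runs over $n\ge0$ and $(x_i,x_i^*)\in\partial f$, $i=0,\dots,n$, with $x_0$ fixed. Here the lsc convex envelope $\overline{\rm co}f$ is $f$ itself. Benoist and Daniilidis [1, 2] proved that (1) remains true for nonconvex lsc epi-pointed functions if $X$ has the RNP.

Correa, García and Hantoute [8] gave another proof of this result and found substitutes that work in every Banach space. One may take the pairs $(x_i,x_i^*)$ from the subdifferential of the weak** lsc envelope $\bar f^{w^{**}}$, so that the $x_i$ lie in the bidual, or one may use $\varepsilon$-subgradients. Extensions to locally convex spaces were given in [10] for a special class of epi-pointed functions, and in [9] by means of $\varepsilon$-subgradients.

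Thus convex functions do not need the bidual, whereas general epi-pointed functions may. We ask how much nonconvexity makes the bidual necessary. A natural guess is that finitely many nonconvex directions are harmless, since compactness is available in those directions. This guess fails in every space without the RNP, already for one direction.

We consider the functions

$$f=h-\varphi\circ T,\tag{2}$$

where $h$ is proper, lsc and convex, $T$ maps $X$ onto a separable Banach space $E$ with the RNP, and $\varphi$ is continuous and convex on $E$. The main case is $E=\mathbb R^d$. For fixed $T$ and $\varphi$, Theorem 8 states that (1) holds for all epi-pointed functions (2) exactly when

$$X\text{ has the RNP,}\quad\text{or}\quad\varphi\text{ is the attained maximum of countably many continuous affine functions.}$$

Otherwise some epi-pointed function (2) has no subgradient at all. For $E=\mathbb R$, the condition on $\varphi$ says that the measure $\varphi''$ has countable support.

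It is known that the RNP cannot be dropped for the class of all lsc functions. This belongs to a circle of results that includes the extreme point theorems for closed sets [14] and weakly closed sets [4], Bourgain's theorem on the Bishop-Phelps property [3], and the converse of Stegall's variational principle [17]. The sets and operators used there put no finite bound on the number of nonconvex directions. Our counterexamples are convex on every translate of $\ker T$, which may be any prescribed closed hyperplane.

The construction also gives a renorming theorem. By a theorem of Bourgain and Stegall, the support functionals of a separable nondentable closed bounded convex set form a set of first category [5, Theorem 3.5.5]; see [13, 15] for later work. We show that every space without the RNP can be renormed so that the norm-attaining functionals are countable on each line of a prescribed direction. In particular, they form a Haar null set. To our knowledge this statement and Theorem 8 are new.

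### 1.1 Problem formulation and notation

All spaces are real Banach spaces, $B_X$ is the closed unit ball of $X$, and "countable" includes "finite". We write $\Gamma_0(X)$ for the proper lsc convex functions on $X$, and $\mathrm I_A$, $\sigma_A$ for the indicator and support functions of a set $A$. For a proper function $f:X\to\mathbb R\cup\{+\infty\}$ with conjugate $f^*$, and $\varepsilon\ge0$,

$$\partial_\varepsilon f(x):=\{x^*\in X^*\mid f(x)+f^*(x^*)\le\langle x^*,x\rangle+\varepsilon\},\qquad\partial f:=\partial_0f .$$

The function $\bar f^{w^{**}}$ is the $\sigma(X^{**},X^*)$-lsc envelope of $f$, after $f$ has been extended by $+\infty$ to $X^{**}$.

We call $f$ *epi-pointed* if $\Omega_f:=\operatorname{int}(\operatorname{dom}f^*)$ is nonempty. Then $f^*$ is locally Lipschitz on $\Omega_f$. Since $f^*$ is locally bounded above there, each $x^*\in\Omega_f$ admits $r>0$ and $c\in\mathbb R$ with

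$$f(x)-\langle y^*,x\rangle\ge r\|x\|-c\quad\text{for all }x\in X\text{ and }\|y^*-x^*\|\le r.\tag{3}$$

We use the following classical facts.

**(F1)** If $h\in\Gamma_0(X)$, then $\operatorname{Im}\partial h$ is norm dense in $\operatorname{dom}h^*$ [6].

**(F2)** Let $Z$ have the RNP, and let $g$ be proper and lsc on $Z$ with $g\ge r\|\cdot\|-c$ for some $r>0$. Then there are $z^*\in Z^*$ of arbitrarily small norm such that $g-z^*$ has a minimizer to which all its minimizing sequences converge. This is Stegall's principle; see [19, Corollary 5.22].

**(F3)** A space without the RNP contains a nonempty separable closed bounded convex set whose slices have diameters bounded away from zero. In a space with the RNP, the norm-attaining functionals of every equivalent norm form a residual set. See [3, 5].

**(F4)** If a closed subspace $Y$ of $X$ and the quotient $X/Y$ have the RNP, then so does $X$. This is Edgar's theorem; see [7]. It is immediate when $X/Y$ is finite-dimensional.

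**Problem formulation.** Take $X=c_0$, a functional $a\in\ell_1$ with infinite support, and $f(x)=\|x\|^2-\tau\langle a,x\rangle^2$ with $\tau>0$. If $x\ne0$, there are $k$ with $a_k\neq0$ and $s>0$ such that $\|x\pm se_k\|=\|x\|$. Then $f$ is strictly concave on a segment centred at $x$, so $\partial f(x)=\emptyset$. This is essentially Lindenstrauss's argument [18], and it relies on the particular shape of the ball of $c_0$.

We want to know in which spaces, and for which concave terms, such examples exist. The answer involves the following notion.

**Definition 1** *A continuous convex function $\varphi:E\to\mathbb R$ is countably affine if there are continuous affine functions $\ell_n\le\varphi$, $n\ge1$, such that each $u\in E$ satisfies $\varphi(u)=\ell_n(u)$ for some $n$.*

Section 2 constructs the convex sets on which the counterexamples live. Section 3 proves the positive results and the characterization (Theorem 8). Section 4 contains the renorming (Theorem 10) and its consequences.

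## 2 Functions without subgradients

In this section $T:X\to E$ is a bounded linear surjection between Banach spaces and $\varphi:E\to\mathbb R$ is continuous and convex. We set

$$J(u,v):=\frac{\varphi(u)+\varphi(v)}2-\varphi\Big(\frac{u+v}2\Big)\ge0 .$$

**Lemma 1** *Assume that $E$ is separable and $\varphi$ is not countably affine. Then there is a nonempty set $P\subset E$ without isolated points such that*

$$J(p,q)>0\quad\text{for all distinct }p,q\in P.\tag{4}$$

**Proof.** Call a nonempty closed convex set *flat* if $\varphi$ is affine on it. Singletons are flat, and so is the closure of the union of a chain of flat sets. By Zorn's lemma, the maximal flat sets cover $E$.

Let $F$ be flat. Choose a dense sequence $(u_j)$ in $F$ and numbers $\mu_j>0$ with $\sum\mu_j=1$ and $\sum\mu_j\|u_j\|<\infty$. Put $p_F:=\sum\mu_ju_j\in F$.

Suppose that a continuous affine minorant $\ell$ of $\varphi$ equals $\varphi$ at $p_F$. Such a minorant exists because $\varphi$ is continuous. The function $\varphi-\ell$ is affine and nonnegative on $F$, and for each $j$ we have $p_F=\mu_ju_j+(1-\mu_j)u_j'$ with $u_j'\in F$. Hence $\varphi-\ell$ vanishes at every $u_j$, and so on $F$.

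Since $\varphi$ is not countably affine, there are therefore uncountably many maximal flat sets. Let $F\ne F'$ be two of them, and suppose that $J(p_F,p_{F'})=0$. An affine minorant $\ell$ touching $\varphi$ at the midpoint of $p_F$ and $p_{F'}$ then touches it at both points. So the flat set $\{\varphi=\ell\}$ contains $F\cup F'$, contrary to maximality.

The points $p_F$, for $F$ maximal, thus form an uncountable set satisfying (4). We take for $P$ those of its points that are condensation points of it. ■

The next lemma is a variant of the bush constructions of Huff and Morris [14] and Bourgain [4], and its first step is the Bourgain-Stegall density argument. We prove the form that we need. For a rooted tree $\mathcal T$, we write $\mathcal T_n$ for its $n$-th level, $t^+$ for the set of children of $t$, and $s\succeq t$ if $s$ equals $t$ or descends from it.

**Lemma 2** *Let $Y$ be a closed subspace of $X$ without the RNP. There exist $\delta>0$, a rooted tree $\mathcal T$ in which every $t^+$ is finite and nonempty, closed bounded convex sets $S_t\subset Y$, points $y_t\in S_t$ and weights $\mu_t>0$ such that:*

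(i) *for $t\in\mathcal T_n$ we have $S_s\subset S_t$ for all $s\in t^+$, and*

$$\sum_{s\in t^+}\mu_s=1,\qquad\Big\|y_t-\sum_{s\in t^+}\mu_sy_s\Big\|\le2^{3-n};$$

(ii) *for each $x\in X$ there is $n$ such that $\operatorname{dist}(x,S_t)\ge2\delta$ for all $t\in\mathcal T_n$.*

**Proof.** By (F3), there are a nonempty separable closed convex set $D\subset B_Y$ and $\delta>0$ such that all the sets

$$S(x^*,\alpha):=\{y\in D\mid\langle x^*,y\rangle\ge\sigma_D(x^*)-\alpha\},\qquad x^*\in X^*,\ \alpha>0,$$

have diameter greater than $16\delta$.

*Step 1.* For $v\in D$, let $O_v$ be the set of $z^*\in X^*$ such that $S(z^*,\beta)$ misses $v+4\delta B_X$ for some $\beta>0$. We show that $O_v$ is dense.

Given $x^*\in X^*$ and $\tau>0$, choose $y\in S(x^*,2\tau\delta)$ with $\|y-v\|>8\delta$, and a unit functional $u^*$ with $\langle u^*,y-v\rangle>8\delta$. Put $z^*:=x^*+\tau u^*$. Every $z\in D\cap(v+4\delta B_X)$ satisfies

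$$\langle z^*,z\rangle\le\sigma_D(x^*)+\tau\big(\langle u^*,v\rangle+4\delta\big)<\langle z^*,y\rangle-2\tau\delta .$$

Hence $z\notin S(z^*,2\tau\delta)$, and $z^*\in O_v$.

*Step 2.* Call $(y,x^*,\alpha)$ an *$n$-triple* if $\alpha>0$ and $y\in S(x^*,2^{-n-3}\alpha)$. Fix such a triple and $v\in D$. Let $A$ be the set of points $z$ that occur in an $(n+1)$-triple $(z,z^*,\beta)$ with

$$S(z^*,\beta)\subset S(x^*,\alpha)\setminus(v+4\delta B_X).$$

We claim that $A\ne\emptyset$ and $\operatorname{dist}(y,\operatorname{co}A)\le2^{2-n}$.

Put $\tau:=\alpha/8$ and $\gamma:=2^{-n-3}\alpha\le\tau$, and fix a unit functional $u^*$. By Step 1, choose $z^*$ with $\|z^*-x^*-\tau u^*\|\le\gamma$ and $\beta\in(0,\gamma]$ such that $S(z^*,\beta)$ misses $v+4\delta B_X$. Since $\|z^*-x^*\|\le\alpha/4$, each $w\in S(z^*,\beta)$ satisfies

$$\langle x^*,w\rangle\ge\sigma_D(z^*)-\beta-\alpha/4\ge\sigma_D(x^*)-\alpha .$$

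So any $z\in S(z^*,2^{-n-4}\beta)$ belongs to $A$. For such $z$ we have

$$\langle z^*,z-y\rangle\ge-\gamma,\qquad\langle x^*,z-y\rangle\le\gamma,\qquad\|z-y\|\le2 .$$

Therefore $\tau\langle u^*,z-y\rangle\ge-4\gamma$, which gives $\sigma_A(u^*)\ge\langle u^*,y\rangle-2^{2-n}$. As $u^*$ was arbitrary, the claim follows by separation.

*Step 3.* Let $(v_n)_{n\ge1}$ be dense in $D$. We attach an $n$-triple $(y_t,x_t^*,\alpha_t)$ to each $t\in\mathcal T_n$, and put $S_t:=S(x_t^*,\alpha_t)$. At the root we take $(y,0,1)$ with any $y\in D$. Given $t\in\mathcal T_n$, Step 2 with $v=v_{n+1}$ provides finitely many children and weights satisfying (i).

To check (ii), let $x\in X$. If $\operatorname{dist}(x,D)\ge2\delta$, take $n=0$. Otherwise $\|x-v_n\|<2\delta$ for some $n\ge1$, and the sets $S_t$, $t\in\mathcal T_n$, miss $v_n+4\delta B_X$. ■

We now place this bush in $\ker T$ and use the directions transversal to $\ker T$ to label its branches by points near $P$. The function $\varphi\circ T$ will then detect any convex combination that mixes different branches.

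**Proposition 3** *Assume that $\ker T$ fails the RNP. Let $P\subset E$ be a set without isolated points satisfying* (4)*, and let $V\subset E$ be an open set meeting $P$. Then there exist $\delta>0$ and a nonempty closed bounded convex set $C\subset X$, with $T(C)\subset V$, having the following property. For every $x\in X$ there are $\kappa>0$ and nonempty closed convex sets $C_1,\dots,C_m$ such that*

(i) $C=\overline{\rm co}\,(C_1\cup\dots\cup C_m)$;

(ii) $\operatorname{dist}(x,C_i)\ge\delta$ *for all $i$;*

(iii) $J(Tz,Tz')\ge\kappa$ *whenever $z\in C_i$, $z'\in C_j$ and $i\ne j$.*

**Proof.** Apply Lemma 2 to $Y=\ker T$, and denote the root by $o$. We choose closed balls $W_t=w_t+r_tB_X$, with $r_t>0$ and $Tw_t\in P$, by induction on the level.

At the root we require $r_o\le\delta$ and $\overline{T(W_o)}\subset V$. Suppose that $W_t$ has been chosen. By the open mapping theorem, $T(\operatorname{int}W_t)$ is a neighborhood of $Tw_t$, so it contains infinitely many points of $P$. Choose centres $w_s\in\operatorname{int}W_t$, $s\in t^+$, with distinct images in $P$. By (4) and the continuity of $J$, there are radii $r_s\le r_t/2$ and $\kappa_t>0$ such that $W_s\subset W_t$ and

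$$J\ge\kappa_t\quad\text{on }\overline{T(W_s)}\times\overline{T(W_{s'})}\quad\text{for distinct }s,s'\in t^+.\tag{5}$$

Put $x_t:=y_t+w_t$ and $Q_t:=\overline{S_t+W_t}$. The sets $Q_t$ are closed, bounded and convex. They decrease along the branches and satisfy $T(Q_t)\subset\overline{T(W_t)}$. For $t\in\mathcal T_n$,

$$\Big\|x_t-\sum_{s\in t^+}\mu_sx_s\Big\|\le(8+\delta)2^{-n}.\tag{6}$$

For $s\succeq t$, let $\mu(s|t)$ be the product of the weights along the path from $t$ to $s$, with $t$ excluded. By (6), the limit

$$\bar x_t:=\lim_{k\to\infty}\ \sum_{s\in\mathcal T_k,\ s\succeq t}\mu(s|t)\,x_s$$

exists in norm. It belongs to $Q_t$, and $\bar x_t=\sum_{s\in t^+}\mu_s\bar x_s$. Define

$$C_t:=\overline{\rm co}\{\bar x_s\mid s\succeq t\}\subset Q_t,\qquad C:=C_o .$$

Then $T(C)\subset V$. Each $\bar x_t$ is a convex combination of its descendants on any later level, so $C=\overline{\rm co}\bigcup_{t\in\mathcal T_n}C_t$ for every $n$.

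Given $x\in X$, take $n$ from Lemma 2(ii) applied to $x-w_o$, and consider the sets $C_t$, $t\in\mathcal T_n$. They satisfy (i). They satisfy (ii) because $W_t\subset w_o+\delta B_X$. Finally, two distinct nodes of $\mathcal T_n$ descend from distinct children of a node of level less than $n$. There are finitely many such nodes, so (5) gives (iii). ■

**Lemma 4** *Let $A,C_1,\dots,C_m$ be nonempty bounded convex subsets of $X$, let $K:=A+\operatorname{co}\bigcup_iC_i$, and let $\rho>0$. There is $\lambda\in(0,1/4]$ such that every $w\in K$ with $\operatorname{dist}(w,A+C_i)\ge\rho$ for all $i$ can be written as*

$$w=\lambda(b+z)+\lambda(b+z')+(1-2\lambda)w',$$

*with $b\in A$, $w'\in K$, $z\in C_i$, $z'\in C_j$ and $i\ne j$.*

**Proof.** If $m=1$, there is no such $w$. Otherwise, let $\Delta>\operatorname{diam}\bigcup_iC_i$ and $\lambda:=\min\{1/4,\rho/(m\Delta)\}$. Write $w=b+\sum\lambda_iz_i$ with $z_i\in C_i$ and convex weights $\lambda_i$, numbered so that $\lambda_1\ge\lambda_2\ge\cdots$. Then

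$$\rho\le\|w-b-z_1\|\le m\lambda_2\Delta,$$

so $\lambda_1\ge\lambda_2\ge\lambda$. It remains to split off the mass $\lambda$ from each of $b+z_1$ and $b+z_2$. ■

**Proposition 5** *Let $C$ and $\delta$ be as in Proposition 3, with $V$ chosen so that $\varphi$ is bounded on $V$. Put $f:=\mathrm I_C-\varphi\circ T$. Then $\operatorname{dom}f^*=X^*$ and $\partial f(x)=\emptyset$ for every $x\in X$. Moreover, every point of $\operatorname{dom}\partial\bar f^{w^{**}}$ is at distance at least $\delta/2$ from $X$.*

**Proof.** The function $f$ is bounded on its bounded domain, so $f^*$ is finite everywhere. Fix $x\in X$ and $x^*\in X^*$, and put $F:=\varphi\circ T+x^*$ and $M:=\sup_CF$. Then

$$(\partial_\varepsilon f)^{-1}(x^*)=\{w\in C\mid F(w)\ge M-\varepsilon\}.$$

Take $C_1,\dots,C_m$ and $\kappa$ associated with $x$, and let $K_i:=\{w\mid\operatorname{dist}(w,C_i)\le\delta/2\}$. Take $\lambda$ from Lemma 4 with $A=\{0\}$ and $\rho=\delta/2$. If $w\in\operatorname{co}\bigcup_iC_i$ lies outside $\bigcup_iK_i$, that lemma and Proposition 3(iii) give

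$$F(w)\le2\lambda F\Big(\frac{z+z'}2\Big)+(1-2\lambda)F(w')\le M-2\lambda\kappa .$$

By continuity, the same bound holds on $C\setminus\bigcup_iK_i$. Hence

$$(\partial_\varepsilon f)^{-1}(x^*)\subset K_1\cup\dots\cup K_m\quad\text{for }0\le\varepsilon<2\lambda\kappa.\tag{7}$$

Since $\operatorname{dist}(x,K_i)\ge\delta/2$ for all $i$, we get $x^*\notin\partial f(x)$.

Now let $x^*\in\partial\bar f^{w^{**}}(x^{**})$. By [8, Lemma 2(vi)], $x^{**}$ belongs to the weak** closure of $(\partial_\varepsilon f)^{-1}(x^*)$ for every $\varepsilon>0$. By (7), it belongs to the weak** closure of some $K_i$. This set is convex, so there is a unit functional $u^*$ with $\langle u^*,w-x\rangle\ge\delta/2$ for all $w\in K_i$. Thus $\|x^{**}-x\|\ge\delta/2$. ■

## 3 Integration formulas for concave perturbations

We first record that a dense range of $\partial f$ suffices for integration. This principle underlies [2] and [8, Proposition 12]. We include a proof because we use it without the RNP.

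**Lemma 6** *Let $f$ be proper and epi-pointed, and assume that $\Lambda:=\Omega_f\cap\operatorname{Im}\partial f$ is dense in $\Omega_f$. If $g:X\to\mathbb R\cup\{+\infty\}$ is proper and $\partial f(x)\subset\partial g(x)$ for all $x\in X$, then*

$$f^*=g^*+\mathrm I_{\overline{\operatorname{dom}f^*}}+c\quad\text{for some }c\in\mathbb R.\tag{8}$$

**Proof.** For $y^*\in\Lambda$, choose $\xi(y^*)\in(\partial f)^{-1}(y^*)$. This point is a subgradient of both $f^*$ and $g^*$ at $y^*$. Since $f^*$ is locally Lipschitz on $\Omega_f$, the map $\xi$ is bounded near each point of $\Omega_f$.

For a fixed $z^*\in\Lambda$ and all $y^*\in\Lambda$,

$$g^*(y^*)\le g^*(z^*)+\|\xi(y^*)\|\,\|y^*-z^*\| .$$

By density and lower semicontinuity, $g^*$ is locally bounded above on $\Omega_f$, and hence continuous there. Put $\omega:=g^*-f^*$ on $\Omega_f$. The subgradient inequalities give

$$|\omega(z^*)-\omega(y^*)|\le\langle z^*-y^*,\xi(z^*)-\xi(y^*)\rangle\quad\text{for }y^*,z^*\in\Lambda.\tag{9}$$

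Let $p^*,q^*\in\Omega_f$, and let $L$ bound $\|\xi\|$ near the segment $[p^*,q^*]$. For $n\ge1$ and small $\eta>0$, choose $y_i^*\in\Lambda$ within $\eta$ of $p^*+\frac in(q^*-p^*)$, for $i=0,\dots,n$. When we sum (9) over consecutive points, the main terms telescope and we obtain

$$|\omega(y_n^*)-\omega(y_0^*)|\le\frac{2L\|q^*-p^*\|}n+4nL\eta .$$

Letting $\eta\to0$ and then $n\to\infty$ shows that $\omega$ is constant on $\Omega_f$.

Finally, at a point of $\overline{\Omega_f}=\overline{\operatorname{dom}f^*}$, both $f^*$ and $g^*$ equal their limits along a segment issuing from $\Omega_f$. This gives (8). ■

The next result puts no geometric assumption on $X$.

**Proposition 7** *Let $T:X\to E$ be bounded and linear, where $E$ has the RNP. Let $\varphi$ be countably affine on $E$ and $h\in\Gamma_0(X)$. If $f:=h-\varphi\circ T$ is epi-pointed, then $\Omega_f\cap\operatorname{Im}\partial f$ is dense in $\Omega_f$.*

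**Proof.** Write $A_\varepsilon(x^*):=(\partial_\varepsilon f)^{-1}(x^*)$, and define

$$G_j:=\{x^*\in\Omega_f\mid\operatorname{diam}T(A_\varepsilon(x^*))<1/j\text{ for some }\varepsilon\in(0,1]\},\qquad G:=\bigcap_{j\ge1}G_j .$$

By (3), the sets $A_1(y^*)$ are uniformly bounded for $y^*$ near a given $x^*\in\Omega_f$. Since $f^*$ is continuous, for each $\varepsilon\in(0,1]$ we have $A_{\varepsilon/2}(y^*)\subset A_\varepsilon(x^*)$ when $y^*$ is close enough to $x^*$. So each $G_j$ is open.

To see that $G$ is dense, fix $x^*\in\Omega_f$. Let $g$ be the lsc envelope on $E$ of

$$u\mapsto\inf\{f(x)-\langle x^*,x\rangle\mid Tx=u\}.$$

By (3), $g$ satisfies the hypotheses of (F2). Let $e^*\in E^*$ be a small functional given by (F2), and put $y^*:=x^*+T^*e^*$. We have $\inf(g-e^*)=\inf(f-y^*)$. Hence $T$ maps each minimizing sequence of $f-y^*$ to a minimizing sequence of $g-e^*$, and all these images converge to the same point. Thus $y^*\in G$, and $G$ is residual in $\Omega_f$.

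Take $(\ell_n)$ from Definition 1, and put $h_n:=h-\ell_n\circ T\in\Gamma_0(X)$. Then $h_n\ge f$, so $h_n^*\le f^*$ and $h_n^*$ is continuous on $\Omega_f$. The sets

$$Z_n:=\{y^*\in\Omega_f\mid h_n^*(y^*)=f^*(y^*)\}$$

are therefore closed in $\Omega_f$.

They cover $G$. Indeed, let $y^*\in G$ and let $(x_k)$ be a minimizing sequence of $f-y^*$. Then $Tx_k$ converges to some $u$, and $\varphi(u)=\ell_n(u)$ for some $n$. So $h_n(x_k)-f(x_k)\to0$, which gives $y^*\in Z_n$.

By Baire's theorem, each nonempty open subset of $\Omega_f$ contains a ball lying in some $Z_n$. By (F1), this ball contains a point $y^*\in\partial h_n(x)$ for some $x\in X$. Then

$$f(x)+f^*(y^*)\le h_n(x)+h_n^*(y^*)=\langle y^*,x\rangle,$$

that is, $y^*\in\partial f(x)$. ■

**Theorem 8** *Let $T$ be a bounded linear operator from a Banach space $X$ onto a separable Banach space $E$ with the RNP, for instance $E=\mathbb R^d$. Let $\varphi:E\to\mathbb R$ be continuous and convex. Denote by $\mathcal D$ the family of epi-pointed functions $h-\varphi\circ T$ with $h\in\Gamma_0(X)$. The following assertions are equivalent:*

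(i) *$X$ has the RNP or $\varphi$ is countably affine;*

(ii) *$\overline{\operatorname{Im}\partial f}=\overline{\operatorname{dom}f^*}$ for every $f\in\mathcal D$;*

(iii) *the relation* (8) *holds for every $f\in\mathcal D$ and every proper $g$ with $\partial f\subset\partial g$;*

(iv) *the formula* (1) *holds for every $f\in\mathcal D$ and every $x_0\in\operatorname{dom}\partial f$;*

(v) *every $f\in\mathcal D$ has a subgradient at some point.*

**Proof.** (i)⇒(ii). We always have $\operatorname{Im}\partial f\subset\operatorname{dom}f^*\subset\overline{\Omega_f}$. If $\varphi$ is countably affine, Proposition 7 applies. If $X$ has the RNP, we apply (F2) to the lsc function $f-x^*$ for each $x^*\in\Omega_f$, using (3).

(ii)⇒(iii) is Lemma 6, and (ii)⇒(v) is clear.

(iii)⇒(iv). Let $R$ be the right-hand side of (1). Summing subgradient inequalities gives $R\le f$, and the choice $n=0$ gives $R(x_0)=f(x_0)$. So $R\in\Gamma_0(X)$. Appending a pair $(x,x^*)\in\partial f$ to an arbitrary chain shows that $R(y)\ge R(x)+\langle x^*,y-x\rangle$ for all $y$. Thus $\partial f\subset\partial R$.

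Since $\operatorname{dom}R^*\subset\operatorname{dom}f^*$, relation (8) becomes $f^*=R^*+c$, that is, $\overline{\rm co}f=R-c$. Evaluating at $x_0$ gives $c=0$.

It remains to show that (iv) and (v) both fail when (i) fails. In that case $\ker T$ fails the RNP by (F4). Lemma 1 and Propositions 3 and 5 provide a set $C$ such that $\mathrm I_C-\varphi\circ T$ belongs to $\mathcal D$ and has no subgradient. So (v) fails. Equivalently, no function $\varphi\circ T+x^*$ attains its supremum on $C$.

Now choose $x_0\notin C$, and put

$$C':=\operatorname{co}(C\cup\{x_0\}),\qquad f:=\mathrm I_{C'}-\varphi\circ T .$$

The set $C'$ is closed and bounded, and $\varphi\circ T$ is bounded on it. Hence $f\in\mathcal D$.

If $x^*$ is a large multiple of a functional strictly separating $x_0$ from $C$, then $\varphi\circ T+x^*$ attains its maximum over $C'$ at $x_0$. On the other hand, suppose that such a convex function attains its maximum over $C'$ at $(1-s)x_0+sz$, with $z\in C$ and $s\in(0,1]$. Then it also attains it at $z$, which is impossible. Hence $\operatorname{dom}\partial f=\{x_0\}$.

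The right-hand side of (1) therefore reduces to $f(x_0)+\sigma_{\partial f(x_0)}(x-x_0)$. This function is finite on $C$, and so on every ray from $x_0$ through a point of $C$. But $\overline{\rm co}f=+\infty$ outside the bounded set $C'$. Thus (iv) fails. ■

**Remark 1** (i) If $\operatorname{dom}g^*\subset\overline{\operatorname{dom}f^*}$, for example if $g\le f$, then (8) says that $\overline{\rm co}f$ and $\overline{\rm co}g$ differ by a constant.

(ii) The criterion of [8, Theorem 9] asks for $\partial\bar f^{w^{**}}\subset\partial\bar g^{w^{**}}$ on all of $X^{**}$. By Proposition 5, this requirement cannot be restricted to $X$ in any space without the RNP, even for functions that are convex on the translates of a hyperplane. All the points that carry information may stay at a fixed positive distance from $X$.

(iii) For $E=\mathbb R$, $\varphi$ is countably affine if and only if $\operatorname{supp}\varphi''$ is countable. Indeed, $\varphi$ is affine on each component of the complement of this support. Conversely, if countably many intervals of affinity, possibly reduced to points, cover $\mathbb R$, then the support consists of endpoints of these intervals. Thus $|s|$ and every convex function with locally finitely many affine pieces are admissible in all Banach spaces. A primitive of the Cantor function, extended affinely outside $[0,1]$, is admissible only in spaces with the RNP, although it is locally affine on a dense open set of full measure.

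The RNP of $E$ cannot be omitted from Proposition 7 or Theorem 8.

**Example 1** Let $X=E=c_0$, let $T$ be the identity, and let $\varphi=\|\cdot\|_\infty$, which is countably affine. Put

$$C:=\{x\in c_0\mid|x_k|\le1-1/k\text{ for all }k\}.$$

Each $x\in C$ has norm less than $1$. Given $x^*\in\ell_1$, replace the $k$-th coordinate of $x$ by $1-1/k$. The value of $\varphi+x^*$ at the new point tends to $1+\langle x^*,x\rangle$ as $k\to\infty$, and this exceeds its value at $x$. So $\mathrm I_C-\varphi$ has no subgradient.

For twice continuously differentiable perturbations of finite rank, concavity need not be assumed.

**Corollary 9** *Let $T:X\to\mathbb R^d$ be a bounded linear surjection and let $\psi\in C^2(\mathbb R^d)$. If $X$ has the RNP or $\psi$ is convex, then* (1) *holds for every epi-pointed function $h+\psi\circ T$ with $h\in\Gamma_0(X)$. Otherwise, one of these functions has no subgradient.*

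**Proof.** The first assertion is [8, Corollary 15] in the RNP case, and Rockafellar's theorem in the convex case.

Otherwise, choose $u_0,e\in\mathbb R^d$ and $r>0$ such that $\varphi(s):=-\psi(u_0+se)$ has positive second derivative on $[-r,r]$. Extend $\varphi$ from this interval to a convex function on $\mathbb R$. On $X_0:=T^{-1}(\mathbb Re)$, define a functional $a$ by $Tx=a(x)e$. Its kernel is $\ker T$, which fails the RNP.

Apply Propositions 3 and 5 to $a:X_0\to\mathbb R$, with $P=V=(-r,r)$, to obtain $C\subset X_0$. If $Tx_1=u_0$, then $\mathrm I_{x_1+C}+\psi\circ T$ is epi-pointed and has no subgradient. ■

## 4 Application to renormings and norm-attaining functionals

The counterexamples above take the value $+\infty$. We now obtain finite ones by turning $C$ into a unit ball. The device of adding a ball to a symmetrized nondentable set goes back to [11]. For an equivalent norm $N$ on $X$, we write $N_*$ for its dual norm and $\mathrm{NA}(N)$ for the set of functionals that attain their supremum on $\{N\le1\}$.

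**Theorem 10** *Let $X$ fail the RNP and let $a\in X^*\setminus\{0\}$. There is an equivalent norm $N$ on $X$ with the following properties.*

(i) *For each $x^*\in\mathrm{NA}(N)$ there is $\gamma>0$ such that*

$$N_*(x^*+\tau a)+N_*(x^*-\tau a)\ge2N_*(x^*)+\gamma\tau\quad\text{for all }\tau>0.\tag{10}$$

(ii) *For every strictly convex $\varphi:\mathbb R\to\mathbb R$ and every nondecreasing $\eta:[0,\infty)\to\mathbb R$, the function $\eta\circ N-\varphi\circ a$ has no subgradient at any $x\ne0$.*

**Proof.** The hyperplane $\ker a$ fails the RNP. Apply Proposition 3 with $T=a$, the function $s\mapsto s^2$, and $P=V=\mathbb R$. Its assertion (iii) then reads $|\langle a,z-z'\rangle|\ge2\sqrt\kappa$, which is invariant under translations. So we may translate $C$ and assume that $a\ge1$ on $C$.

Put $A:=\frac\delta2B_X$, and let $N$ be the equivalent norm with unit ball

$$B:=\overline{A+\operatorname{co}(C\cup-C)} .$$

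Fix $x\in B$. Let $C_1,\dots,C_m$ list the sets associated with $x$, together with the negatives of the sets associated with $-x$. Then:

- $K:=A+\operatorname{co}\bigcup_iC_i$ is dense in $B$;
- $\operatorname{dist}(x,A+C_i)\ge\delta/2$ for every $i$;
- there is $\gamma>0$ such that $|\langle a,z-z'\rangle|\ge\gamma$ whenever $z\in C_i$, $z'\in C_j$ and $i\ne j$.

Choose $w_k\in K$ converging to $x$, with $\|w_k-x\|\le\delta/4$. Lemma 4, with $\rho=\delta/4$, gives $\lambda\in(0,1/4]$ and points $p_k,q_k,w_k'\in B$ such that

$$w_k=\lambda p_k+\lambda q_k+(1-2\lambda)w_k'\to x,\qquad\langle a,p_k-q_k\rangle\ge\gamma.\tag{11}$$

(i) Suppose that $x^*$ attains its supremum on $B$ at $x$. By (11), both $\langle x^*,p_k\rangle$ and $\langle x^*,q_k\rangle$ tend to $N_*(x^*)$. Passing to the limit in

$$N_*(x^*+\tau a)+N_*(x^*-\tau a)\ge\langle x^*,p_k+q_k\rangle+\tau\langle a,p_k-q_k\rangle$$

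gives (10).

(ii) Suppose that $x^*$ is a subgradient at $x\ne0$. Since $\eta$ is nondecreasing, $x$ maximizes $F:=\varphi\circ a+x^*$ on $N(x)B$. After rescaling $x$, $x^*$ and the argument of $\varphi$, we may assume that $N(x)=1$.

By strict convexity and compactness, there is $\kappa'>0$ such that $J(s,s')\ge\kappa'$ for all $s,s'\in[-N_*(a),N_*(a)]$ with $|s-s'|\ge\gamma$. Then (11) gives

$$F(w_k)\le2\lambda F\Big(\frac{p_k+q_k}2\Big)+(1-2\lambda)F(w_k')\le F(x)-2\lambda\kappa' .$$

This contradicts $F(w_k)\to F(x)$. ■

**Corollary 11** *Let $a\in X^*\setminus\{0\}$. The space $X$ has the RNP if and only if* (1) *holds, with $x_0=0$, for*

$$f:=N^2-\tau a^2$$

*whenever $N$ is an equivalent norm and $0<\tau<N_*(a)^{-2}$. If $X$ fails the RNP, a single norm $N$ makes the graph of $\partial f$ equal to $\{(0,0)\}$ for all these $\tau$.*

**Proof.** We have $f\ge(1-\tau N_*(a)^2)N^2$, so $f$ is epi-pointed and $0\in\partial f(0)$. If $X$ has the RNP, Theorem 8 applies.

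Otherwise, take $N$ from Theorem 10. Then $\partial f(x)=\emptyset$ for $x\ne0$, and $\partial f(0)=\{0\}$ because $f$ is homogeneous of degree two. The right-hand side of (1) is identically zero, whereas $\overline{\rm co}f\ge(1-\tau N_*(a)^2)N^2$. ■

**Remark 2** The functions of Corollary 11 are supercoercive, weakly lsc and Lipschitz on bounded sets. They converge uniformly on bounded sets to the convex function $N^2$ as $\tau\to0$. Yet, for the norm of Theorem 10, $f$ and $2f$ have the same subdifferential.

They can also be taken smooth when $X$ admits an equivalent norm with locally uniformly rotund dual norm, for instance when $X^*$ is separable. Start from such a norm. Then $N_*=\frac\delta2\|\cdot\|+\sigma_{C\cup-C}$ is again locally uniformly rotund, so $N^2$ and $f$ are of class $C^1$ (see [12, Chapter II]).

Directional smoothness of the dual norm at norm-attaining functionals was used in [16] to study operators of rank two. Theorem 10(i) excludes it in a prescribed direction, and this has the following consequence.

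**Corollary 12** *Let $a\in X^*\setminus\{0\}$. The space $X$ fails the RNP if and only if there is an equivalent norm $N$ such that $\mathrm{NA}(N)\cap(x^*+\mathbb Ra)$ is countable for every $x^*\in X^*$. In that case $N$ can be chosen so that $\mathrm{NA}(N)$ is contained in an $F_\sigma$ set that is both meager and Haar null.*

**Proof.** Assume that $X$ fails the RNP, and take $N$ from Theorem 10. Let $H_j$ be the closed set of functionals satisfying (10) with $\gamma=1/j$. Then $\mathrm{NA}(N)\subset H:=\bigcup_jH_j$.

A convex function on $\mathbb R$ has countably many points of nondifferentiability, so $H$ meets each line parallel to $a$ in a countable set. Hence each $H_j$ has empty interior. Moreover, normalized Lebesgue measure on the segment $[0,a]$ vanishes on every translate of $H$, so $H$ is Haar null.

Conversely, let $X$ have the RNP and let $N$ be any equivalent norm. By (F3), $\mathrm{NA}(N)\supset\bigcap_jU_j$ for some dense open sets $U_j\subset X^*$. For each $j$ and each nonempty open interval $I$ with rational endpoints, the set $\{y^*-\tau a\mid y^*\in U_j,\ \tau\in I\}$ is dense and open. Choose $x^*$ in all these sets. Then $\{\tau\mid x^*+\tau a\in U_j\}$ is dense and open in $\mathbb R$ for every $j$. So $\mathrm{NA}(N)\cap(x^*+\mathbb Ra)$ is uncountable. ■
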